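# A short proof of model selection consistency for the Adaptive Poisson Reweighted Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the model selection consistency theorem of Guastavino and Benvenuto for the Adaptive Poisson Reweighted Lasso. It consists of one elementary deterministic lemma, applied once to each stage of the estimator. We also observe that two assumptions of the theorem are incompatible for large samples, which by itself proves the statement in two lines. The direct proof does not use this incompatibility, and it establishes a more general result whose assumptions can be met. That result shows that the estimator can select the wrong variables when the columns have their usual scaling, and that a correction of the counts due to Mighell restores consistency.

**Keywords** Adaptive Lasso · Model selection · Sparse Poisson regression · Reweighted least squares

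**Mathematics Subject Classification** 62J07 · 62F12

## 1 Introduction

Selecting the relevant predictors of a count response is a basic problem in statistical learning and in photon-limited imaging. The Lasso (Tibshirani 1996) selects consistently only under a restrictive condition on the design (Zhao and Yu 2006). The adaptive Lasso avoids this condition by weighting the penalty with a pilot estimate (Zou 2006). For Poisson data with identity link, Guastavino and Benvenuto (2019), henceforth GB, combined such a penalty with a quadratic loss in which a count $Y_i$ has weight $1/(Y_i+1)$. They called the resulting estimator the Adaptive Poisson Reweighted Lasso (APRiL). Their main result, Theorem 3, asserts its model selection consistency. Throughout, we refer to the statements and numbering of their submitted manuscript.

The proof in GB follows Zou and Zhang (2009) and occupies their equations (28)–(62). It uses a fourth-moment estimate, an auxiliary least squares estimator, a risk bound with random penalty weights, a system of Lagrange multipliers and three separate probability bounds. We know of no other proof for APRiL.

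For the ordinary adaptive Lasso there is a shorter route: first obtain a convergence rate, then exclude the irrelevant variables by differentiating the objective. This scheme appears in Fan and Li (2001) and Zou (2006), and Wang and Leng (2007) treat quadratic surrogate losses. The versions closest to ours are those of Amann and Schneider (2018, Proposition 3 and Theorem 6) and Ghosh et al (2026, Theorem 5.1 and Proposition 5.2). These two results assume centred i.i.d. errors and a convergent Gram matrix, so they do not apply to APRiL.

In this note we state the two steps of that scheme as a deterministic lemma. The steps themselves are not new. In this form, however, they handle the pilot and the final estimator alike, and they are unaffected by the dependence of the weights on the data. None of the five ingredients of the original proof is then needed, and the only probabilistic tool is Markov's inequality.

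We also point out that assumptions (H1) and (H4) of GB cannot both hold for large $n$, which to our knowledge has not been noted before. Their theorem is therefore vacuously true as stated. For this reason we prove it through a weaker assumption than (H4), one that is compatible with (H1).

Section 2 fixes the model and the estimator, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in Section 6; the complete proof of the theorem of GB is Section 6.1.

## 2 Model description

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]=(x_{ij})$ be a deterministic $n\times p$ matrix, and let $\mathbf Y$ have independent components

$$Y_i\sim\mathrm{Poisson}(\mu_i^*),\qquad \mu_i^*=(\mathbf X\beta^*)_i>0 .$$

As in GB, the dimension $p$ and the vector $\beta^*$ are fixed while $n\to\infty$. We write $\mathscr A^*=\{j:\beta_j^*\ne0\}$ for the active set and $\|\cdot\|$ for the Euclidean norm. Put

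$$\Lambda=\mathrm{diag}\big((Y_1+1)^{-1/2},\dots,(Y_n+1)^{-1/2}\big).$$

For a response vector $\mathbf V\in\mathbb R^n$ and penalties $\ell_1,\dots,\ell_p\ge0$, define

$$F(\beta)=\frac12\|\Lambda(\mathbf V-\mathbf X\beta)\|^2+\sum_{j=1}^p\ell_j|\beta_j| . \tag{1}$$

The pilot $\tilde\beta$ minimizes $F$ with $\ell_j=\lambda_1$. The final estimator $\hat\beta$ minimizes $F$ with $\ell_j=\lambda\hat w_j$, where

$$\hat w_j=\big(|\tilde\beta_j|+n^{-1/\gamma-\delta}\big)^{-\gamma}. \tag{2}$$

Here $\gamma,\delta>0$ are constants, while $\lambda_1\geq 0$ and $\lambda>0$ may depend on $n$. APRiL is the estimator $\hat\beta$ for $\mathbf V=\mathbf Y$. We set $\hat{\mathscr A}=\{j:\hat\beta_j\ne0\}$.

GB define both minimizers over the open cone

$$\mathscr C=\{\beta:(\mathbf X\beta)_i>0\text{ for all }i\}$$

and take their existence for granted. A minimizer of a convex function over an open set is a global minimizer. Moreover, under (H1) below, $F$ is strictly convex and coercive, so it has exactly one global minimizer. We therefore minimize over $\mathbb R^p$. This gives the estimator of GB at every sample for which theirs is defined. Minimization over the closure $\overline{\mathscr C}$ is discussed in Section 3.2.

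## 3 Consistency of the Adaptive Poisson Reweighted Lasso

### 3.1 Theory

Let $Q=\mathbf X^T\Lambda^2\mathbf X$, and let $\tau$ and $T$ be its smallest and largest eigenvalues. The assumptions of GB are the following, where $b,B,L$ are positive constants.

**(H1)** $Q$ is positive definite, $\mathbb E(\tau^{-4})\le(bn)^{-4}$, and the largest eigenvalue of $\mathbf X^T\mathbf X$ is at most $Bn$.

**(H2)** $\lambda_1/\sqrt n\to0$.

**(H3)** a) $\lambda n^{\gamma/2-1}\to\infty$; b) $\lambda n^{\delta\gamma}\to\infty$; c) $\lambda n^{\delta\gamma-1/2}\to0$.

**(H4)** $\max_j\|\mathbf x_j\|\le L$.

We need (H4) only to verify, for $\beta^\circ=\beta^*$, the following condition on the score at a fixed vector $\beta^\circ\in\mathbb R^p$.

**(S)** $Z:=\mathbf X^T\Lambda^2(\mathbf V-\mathbf X\beta^\circ)=O_P(\sqrt n)$.

**Theorem 1** *Assume (H1)–(H3), and let the random vector $\mathbf V$ and the fixed vector $\beta^\circ$ satisfy (S). Then $\tilde\beta-\beta^\circ$ and $\hat\beta-\beta^\circ$ are $O_P(n^{-1/2})$, and*

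$$\mathbb P\big(\operatorname{sgn}\hat\beta_j=\operatorname{sgn}\beta_j^\circ\text{ for all }j\big)\to1 .$$

The theorem of GB follows by taking $\mathbf V=\mathbf Y$ and $\beta^\circ=\beta^*$.

**Theorem 2** (GB, Theorem 3) *Under (H1)–(H4), APRiL satisfies $\mathbb P(\hat{\mathscr A}=\mathscr A^*)\to1$.*

The next observation gives a second, independent proof of Theorem 2.

**Proposition 1** *Assumptions (H1) and (H4) imply $n\le L^2/b$.*

The statistical content thus lies in Theorem 1, whose assumptions hold for APRiL in all the designs of Section 4. The vector $\beta^\circ$ can differ from $\beta^*$, because the weights $1/(Y_i+1)$ bias the fit. Mighell (1999) computed this bias for a constant mean and removed it by adding one to every nonzero count. With his correction, (H4) can be dropped.

**Corollary 1** *Assume (H1)–(H3) and take $V_i=Y_i+\min(Y_i,1)$ in both stages, leaving $\Lambda$ unchanged. Then (S) holds with $\beta^\circ=\beta^*$, and hence $\mathbb P(\hat{\mathscr A}=\mathscr A^*)\to1$.*

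### 3.2 The constraint

The optimality conditions in the appendix of GB are those of the closed cone $\overline{\mathscr C}$. Since Proposition 1 does not involve the estimator, Theorem 2 holds for this domain too, and under any convention for the samples at which the minimum over $\mathscr C$ is not attained.

Theorem 1 carries over to these domains when the fitted means are not too small.

**Corollary 2** *In the setting of Theorem 1, suppose that $\beta^\circ\in\mathscr C$ and*

$$K_n:=\max_{i,j}\frac{|x_{ij}|}{(\mathbf X\beta^\circ)_i}=o(\sqrt n). \tag{3}$$

*Then, with probability tending to one, $\tilde\beta$ and $\hat\beta$ lie in $\mathscr C$. On this event, minimizing over $\mathscr C$, $\overline{\mathscr C}$ or $\mathbb R^p$ gives the same estimators.*

Condition (3) holds, for example, when the entries of $\mathbf X$ are bounded and those of $\mathbf X\beta^\circ$ are bounded below by a positive constant. Section 4.2 shows that it cannot simply be omitted.

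## 4 Examples

In this section $\mathbf V=\mathbf Y$, and the tuning parameters are any that satisfy (H2) and (H3). One possible choice is $\lambda_1=\lambda=1$, $\gamma=3$, $\delta=1/8$.

### 4.1 Periodic designs

For $\mu>0$ let

$$a(\mu)=\frac{1-e^{-\mu}}{\mu},\qquad f(\mu)=\frac1{a(\mu)}-1>0 .$$

The function $f$ is the limiting weighted mean found by Mighell (1999, equation (15)).

**Proposition 2** *Let the rows of $\mathbf X$ cycle through fixed vectors $v_1,\dots,v_r$ that span $\mathbb R^p$, with $\mu_k=v_k^T\beta^*>0$. Then (H1) holds for $n\ge r$, and (S) holds for the unique solution $\beta^\circ$ of*

$$\sum_{k=1}^r a(\mu_k)\big(f(\mu_k)-v_k^T\beta^\circ\big)v_k=0 . \tag{4}$$

By Theorem 1, APRiL is model selection consistent for such a design exactly when $\beta^\circ$ and $\beta^*$ have the same support. Both cases occur for $p=r=2$ and $\beta^*=(\mu,0)$, with any $\mu>0$.

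1. For the rows $(1,1)$ and $(1,-1)$ we get $\beta^\circ=(f(\mu),0)$. Hence $\mathbb P(\hat{\mathscr A}=\mathscr A^*)\to1$.

2. For the rows $(1,0)$ and $(2,1)$ we get $\beta_1^\circ=f(\mu)$ and
$$\beta_2^\circ=f(2\mu)-2f(\mu)=1-\frac{\mu}{\sinh\mu}>0 .$$
Hence $\mathbb P(\hat{\mathscr A}=\mathscr A^*)\to0$.

Condition (3) holds in both examples, so the choice of domain is immaterial. In the second, $\|\mathbf x_j\|\le2\sqrt n$. Theorem 2 therefore becomes false if (H4) is deleted or relaxed to $\max_j\|\mathbf x_j\|\le L\sqrt n$. The pilot is also inconsistent there, so the constant $G$ in Corollary 1 of GB cannot in general be taken independent of $n$.

### 4.2 A design with one very small mean

**Proposition 3** *Let $n=4m+1$, $\epsilon=e^{-n}$ and $\beta^*=(1,1,0)$. Let the first $4m$ rows of $\mathbf X$ cycle through $(1,0,\pm1)$ and $(0,1,\pm1)$, and let the last row be $(\epsilon+\epsilon^2,-\epsilon,1)$. Then (H1) and (S) hold with $\beta^\circ=f(1)\beta^*\in\mathscr C$. If both stages are minimized over $\overline{\mathscr C}$, then*

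$$\limsup_{m\to\infty}\mathbb P(\hat{\mathscr A}=\mathscr A^*)\le\tfrac12 .$$

For the same design, the estimator of Section 2 is model selection consistent by Theorem 1.

## 5 Conclusions

The consistency theorem for APRiL follows from one comparison of objective values and one partial derivative. The argument requires only a Gram matrix of order $n$ and a score of order $\sqrt n$, and so it remains informative when the incompatible pair (H1), (H4) is abandoned. It shows that APRiL recovers the support of a vector at which its score is of that order, which need not be the support of $\beta^*$. With Mighell's correction of the response, the same two Lasso computations recover the true support under (H1)–(H3) alone.

## 6 Appendix: proofs

### 6.1 The consistency theorem

The following lemma is deterministic. We use the notation $Q,\tau,T,Z$ of Section 3.1 and put

$$\mathscr A=\{j:\beta^\circ_j\ne0\},\qquad R=\|Z\|+\sum_{j\in\mathscr A}\ell_j .$$

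**Lemma 1** *Suppose that $\tau>0$ and that $\beta$ minimizes $F$ over a set containing $\beta^\circ$. Then:*

*(i) $\|\beta-\beta^\circ\|\le2R/\tau$;*

*(ii) if $\beta$ is an interior point of that set and $\beta_j\ne0$, then $\ell_j\le3TR/\tau$.*

*Proof* Put $u=\beta-\beta^\circ$. The difference $|\beta_j|-|\beta_j^\circ|$ is nonnegative for $j\notin\mathscr A$ and at least $-\|u\|$ for $j\in\mathscr A$. Hence

$$0\ge F(\beta)-F(\beta^\circ)=\tfrac12u^TQu-Z^Tu+\sum_j\ell_j\big(|\beta_j|-|\beta_j^\circ|\big)\ge\tfrac\tau2\|u\|^2-R\|u\| ,$$

which gives (i). In case (ii), the $j$th partial derivative of $F$ at $\beta$ exists and vanishes. Therefore

$$\ell_j=|Z_j-(Qu)_j|\le R+T\|u\|\le3TR/\tau .\qquad\square$$

*Proof of Theorem 1* By (H1) and Markov's inequality, $1/\tau=O_P(1/n)$. Also $T\le Bn$, since the diagonal entries of $\Lambda$ lie in $(0,1]$.

Apply Lemma 1 with $\ell_j=\lambda_1$. By (S) and (H2) we have $R=O_P(\sqrt n)$, so $\tilde\beta-\beta^\circ=O_P(n^{-1/2})$. In particular, $\hat w_j=O_P(1)$ for $j\in\mathscr A$.

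Apply it again with $\ell_j=\lambda\hat w_j$. Since $\lambda=o(\sqrt n)$ by (H3c), we again have $R=O_P(\sqrt n)$, so $\hat\beta-\beta^\circ=O_P(n^{-1/2})$. Thus the signs on $\mathscr A$ are correct with probability tending to one.

Finally, let $j\notin\mathscr A$. Then $\sqrt n\tilde\beta_j=O_P(1)$, and (2), (H3a) and (H3b) give

$$\frac{n}{\lambda\hat w_j}\le2^\gamma\left(\frac{|\sqrt n\,\tilde\beta_j|^\gamma}{\lambda n^{\gamma/2-1}}+\frac1{\lambda n^{\delta\gamma}}\right)=o_P(1).$$

Since $3TR/\tau=O_P(\sqrt n)$, we have $\lambda\hat w_j>n>3TR/\tau$ with probability tending to one. On this event $\hat\beta_j=0$, by Lemma 1(ii). $\square$

*Proof of Theorem 2* Take $\mathbf V=\mathbf Y$ and $\beta^\circ=\beta^*$. By the Cauchy–Schwarz inequality, (H4) and (H1),

$$\mathbb E\|Z\|^2\le pL^2\,\mathbb E\|\mathbf Y-\mathbf X\beta^*\|^2=pL^2\sum_i\mu_i^*\le pL^2\sqrt n\,\|\mathbf X\beta^*\|\le pL^2\sqrt B\,\|\beta^*\|\,n .$$

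Markov's inequality gives (S), and Theorem 1 applies. $\square$

### 6.2 The remaining statements

*Proof of Proposition 1* We have $0<\tau\le Q_{11}\le\|\mathbf x_1\|^2\le L^2$. Hence $L^{-8}\le\mathbb E(\tau^{-4})\le(bn)^{-4}$. $\square$

For $Y\sim\mathrm{Poisson}(\mu)$, shifting the index in the Poisson series gives

$$\mathbb E\frac{\mu}{Y+1}=\mathbb P(Y\ge1),\qquad \mathbb E\frac{\mu^2}{(Y+1)(Y+2)}=\mathbb P(Y\ge2). \tag{5}$$

*Proof of Corollary 1* Here $Z=\mathbf X^T\xi$, where

$$\xi_i=\mathbf 1_{\{Y_i\ge1\}}-\frac{\mu_i^*}{Y_i+1}.$$

The $\xi_i$ are independent, and they are centred by (5). Since $Y_i+2\le2(Y_i+1)$, equation (5) also gives

$$\mathbb E\xi_i^2\le1+\mathbb E\frac{(\mu_i^*)^2}{(Y_i+1)^2}\le3 .$$

Thus $\mathbb E\|Z\|^2\le3\operatorname{tr}(\mathbf X^T\mathbf X)\le3pBn$. This proves (S), and Theorem 1 applies. $\square$

*Proof of Corollary 2* For every $\beta$ and every $i$,

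$$(\mathbf X\beta)_i\ge(\mathbf X\beta^\circ)_i\big(1-K_n\sqrt p\,\|\beta-\beta^\circ\|\big).$$

For $\beta=\tilde\beta$ and $\beta=\hat\beta$, the last factor tends to one in probability by Theorem 1 and (3). A unique global minimizer that lies in $\mathscr C$ is also the unique minimizer over $\mathscr C$ and over $\overline{\mathscr C}$. Apply this to the two stages in turn. $\square$

*Proof of Proposition 2* Let $m=\lfloor n/r\rfloor\ge n/(2r)$ and $W=m^{-1}\sum_{i\le mr}Y_i$. Fix $k$ and consider the $k$th observation of each of the $m$ complete cycles. By the inequality between the arithmetic and harmonic means, the weights $1/(Y_i+1)$ of these observations sum to at least $m/(1+W)$. Therefore

$$\tau\ge\frac{cm}{1+W},$$

where $c>0$ is the smallest eigenvalue of $\sum_kv_kv_k^T$. Since $W$ is an average of i.i.d. Poisson variables, Jensen's inequality bounds $\mathbb E(1+W)^4$ uniformly in $m$. Together with $\operatorname{tr}(\mathbf X^T\mathbf X)\le n\max_k\|v_k\|^2$, this gives (H1).

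Equation (4) has a unique solution because $\sum_ka(\mu_k)v_kv_k^T$ is positive definite. By (5),

$$\mathbb E\frac{Y-t}{Y+1}=1-(1+t)a(\mu)=a(\mu)\big(f(\mu)-t\big).$$

So, by (4), the complete cycles contribute i.i.d. bounded centred vectors to $Z$. The incomplete cycle contributes $O(1)$, and (S) follows. $\square$

*Proof of Proposition 3* Proposition 2 applies to the first $4m$ rows with $\beta^\circ=f(1)\beta^*$. The last row is bounded and has mean count $\epsilon^2>0$. It adds a positive semidefinite matrix to $Q$ and a bounded vector to $Z$. Hence (H1) and (S) hold, and $\beta^\circ\in\mathscr C$.

Now minimize over $\overline{\mathscr C}$, and put $u=\hat\beta-\beta^\circ$, $h=Z-Qu$ and $\ell_j=\lambda\hat w_j$. The rates in the proof of Theorem 1 use only Lemma 1(i), so they remain valid. Thus

$$u=O_P(n^{-1/2}),\qquad h=O_P(\sqrt n),\qquad \ell_1,\ell_2=o_P(\sqrt n).$$

Moreover, $\ell_3\le\lambda n^{1+\delta\gamma}=o(n^{3/2})$ by (2) and (H3c).

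On the event $E=\{\hat{\mathscr A}=\{1,2\}\}$, the first $4m$ constraints hold strictly. Writing $e_j$ for the coordinate vectors, the directions $\pm e_k+2\epsilon e_3$, $k=1,2$, are then feasible at $\hat\beta$. The one-sided derivatives of $F$ in these directions are nonnegative, so on $E$

$$|h_k|\le\ell_k+2\epsilon(\ell_3+|h_3|)=o_P(\sqrt n),\qquad k=1,2 .$$

On $E$ we also have $u_3=0$. Furthermore $|Q_{12}|\le2\epsilon^2$, and $Q_{kk}/n\to a(1)/2$ in probability for $k=1,2$ by the law of large numbers. Hence, on $E$,

$$Z_2-Z_1=\tfrac12a(1)\,n\,(u_2-u_1)+o_P(\sqrt n).$$

On $E$ the last constraint reads $u_2-u_1\le\epsilon\hat\beta_1$. It follows that $E\subseteq\{(Z_2-Z_1)/\sqrt n\le\eta_n\}$ for some $\eta_n=o_P(1)$. By the central limit theorem, $(Z_2-Z_1)/\sqrt n$ converges in distribution to a centred nondegenerate normal variable. Therefore $\limsup\mathbb P(E)\le1/2$. $\square$
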